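# The price of linearity in high-resolution signal recovery under log-concave priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized sampling combined with functional principal component analysis (GS-FPCA) recovers a random function from $q$ low-resolution measurements by a learned linear map. We determine how much a nonlinear map can do better when the law of the function is log-concave. For every linearly independent sampling system and every noise level, the largest possible ratio between the optimal linear and the optimal nonlinear mean squared error lies between $q+1$ and $q+5$. For the probability of recovering a coefficient to a given accuracy, we obtain the exact constant. It follows that low-rank and angle conditions, known to be sufficient for GS-FPCA, are necessary for every method up to a factor depending only on $q$. We also show that $4q$ additional linear measurements cancel the advantage of nonlinearity.

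## 1 Introduction

Let $\mathcal H:=\mathcal L_2(D;\mathbb R)$ for a compact domain $D\subseteq\mathbb R^d$. Let $F$ be an $\mathcal H$-valued random field with law $P$, mean $\mu$ and covariance operator $K$, whose eigenvalues and eigenfunctions are $\lambda_1\ge\lambda_2\ge\cdots$ and $\phi_1,\phi_2,\ldots$. We wish to recover $F$ from two kinds of data:

(i) measurements with respect to prescribed functions $\psi_1,\ldots,\psi_q$, for instance the lowest Fourier modes,
$$b:=\Psi F+\sigma W,\qquad \Psi f:=(\langle f,\psi_k\rangle)_{k=1}^q,\qquad\sigma\ge0;$$

(ii) training observations in a high-resolution space $\mathcal G_p$ of dimension $p$,
$$\tilde F_i:=Q_{\mathcal G_p}F_i+\tilde\sigma Z_i,\qquad F_i\sim P,\qquad i=1,\ldots,n.$$

Here $Q$ denotes orthogonal projection, $W$ and the $Z_i$ are standard Gaussian, and $F,W,F_i,Z_i$ are independent. A complex measurement counts as two real ones.

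Gataric (2020) proposed to fit $b$ in the span of the leading principal components of the training set. For Gaussian $P$, she showed that this procedure reaches the resolution of $\mathcal G_p$ with $q$ fixed, under a low-rank condition and an angle condition. She then suggested replacing the principal components by a nonlinear autoencoder, and left its analysis open. This raises two questions. How much can a nonlinear method gain from the same measurements? Can it succeed when the two conditions fail?

We answer both when $P$ is *log-concave*, meaning that all its finite-dimensional marginals are log-concave. In this case $\|F\|$ has finite moments of all orders (Borell, 1974). The class contains Gaussian fields, Gaussian fields conditioned on convex constraints, Besov priors with exponent at least one, and Gaussian priors reweighted by total variation or any other convex regularizer.

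Let $R_{\rm lin}$ and $R_{\rm opt}$ be the smallest values of $\mathbb E\|\hat F-F\|^2$ over affine and over arbitrary functions $\hat F$ of $b$. Our main result gives, for all linearly independent $\psi_1,\ldots,\psi_q$ and all $\sigma\ge0$,
$$q+1\ \le\ \sup_{P\ \text{log-concave}}\frac{R_{\rm lin}}{R_{\rm opt}}\ \le\ q+5.\tag{1}$$
The upper bound does not involve the rank of $P$, the resolution or the signal-to-noise ratio. It covers every decoder, whatever its architecture and the size of its training set.

### 1.1 Motivation and relation to previous work

Generalized sampling (Adcock et al., 2013) is a linear method whose stability is governed by the angle between the sampling and reconstruction spaces. For Gaussian priors, linear methods are optimal on average (Traub et al., 1988). For other priors, Alberti et al. (2021) learn the optimal Tikhonov regularizer, but their benchmark is again linear. Juditsky and Nemirovski (2018) prove near-optimality of linear recovery in the worst case over certain symmetric convex sets. Guarantees for nonlinear recovery under general priors (Jalal et al., 2021; Adcock and Huang, 2025) rely on randomized measurements. We compare linear and nonlinear recovery for each individual prior and each fixed sampling system.

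The difficulty is that super-resolution concerns components of $F$ on which the likelihood does not depend. Bayesian Cramér–Rao bounds for log-concave priors (Aras et al., 2019) involve the Fisher information of the likelihood and degenerate as $\sigma\to0$. For uniform distributions on convex bodies in $\mathbb R^{q+1}$, the inradius estimate of Kannan et al. (1995) yields a ratio of order $q^2$. The value $q+1$ follows from the varentropy inequality (see Fradelizi et al., 2016) in one special case, where the unknown scalar is the negative log-density of $b$ plus an independent standard exponential variable. We know of no earlier bound of order $q$ for general log-concave priors.

Our proofs use two recent estimates for moment maps. The first is the tensor estimate in the proof of the logarithmic Brunn–Minkowski inequality (OpenAI, 2026), used without symmetry by Liu et al. (2026). The second is due to Letwin (2026); see also Chen and Klartag (2026). Neither is ours, and we reprove both in the form we need. The new step behind (1) is to deduce a boundary inequality for polyhedra and to use it, on the epigraph of the negative log-density, in place of a bound on Fisher information.

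Section 2 relates GS-FPCA to optimal linear reconstruction. Section 3 states and discusses the results, and Section 4 lists open questions. The proofs are in Appendix A.

| Symbol | Description |
|---|---|
| $\mathcal F_q$ | sampling space, spanned by $\psi_1,\ldots,\psi_q$ |
| $\mathcal E_m$ | principal eigenspace, spanned by $\phi_1,\ldots,\phi_m$ |
| $S$ | error covariance of the best affine reconstruction |
| $\Gamma$ | error covariance of the posterior mean |

*Table 1: Main notation.*

## 2 GS-FPCA and optimal linear reconstruction

The best affine reconstruction is
$$F_{\rm lin}:=\mu+L(K)(b-\Psi\mu),\qquad L(K):=K\Psi^*(\Psi K\Psi^*+\sigma^2I)^{-1},$$
with a pseudo-inverse if $\sigma=0$. Let $S$ and $\Gamma$ be the covariance operators of $F-F_{\rm lin}$ and $F-\mathbb E[F\mid b]$. Then $\Gamma\preceq S$, $R_{\rm lin}=\operatorname{tr}S$ and $R_{\rm opt}=\operatorname{tr}\Gamma$. By a *reconstruction* we mean any measurable function of $b$ and of data independent of $(F,W)$, such as a training set. Its risk is at least $R_{\rm opt}$.

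Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance of the training observations. Write the positive part of $\hat\Sigma-\tilde\sigma^2Q_{\mathcal G_p}$ as $\hat K=\sum_{j\le m}\hat\lambda_j\hat\phi_j\otimes\hat\phi_j$ with $\hat\lambda_j>0$. With these eigenvalues, the ridge variant of GS-FPCA is $\hat F_{\text{GS-FPCA}}:=\hat\mu+\sum_j\hat\alpha_j\hat\phi_j$, where $\hat\alpha$ minimizes
$$\Bigl|b-\Psi\hat\mu-\sum_j\alpha_j\Psi\hat\phi_j\Bigr|^2+\sigma^2\sum_j\alpha_j^2/\hat\lambda_j .$$
A routine perturbation argument shows that it learns $F_{\rm lin}$.

**Lemma 1.** *Fix a log-concave $P$, as well as $\Psi$, $\sigma>0$ and $\tilde\sigma$, and let $\epsilon_p^2:=\mathbb E\|Q_{\mathcal G_p^\perp}F\|^2$. For $n\ge p$, the risk of $\hat F_{\text{GS-FPCA}}$ given the training set is $R_{\rm lin}+O_{\mathbb P}(\epsilon_p^2+p/n)$.*

## 3 Limits of nonlinear reconstruction

Our main theorem applies to each coefficient of $F$ separately.

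**Theorem 2.** *Let $P$ be log-concave, and let $\psi_1,\ldots,\psi_q\in\mathcal H$ and $\sigma\ge0$ be arbitrary. Then:*

*(a) $S\preceq(q+5)\,\Gamma$, and in particular $R_{\rm lin}\le(q+5)R_{\rm opt}$;*

*(b) for every reconstruction $\hat F$, every $v\in\mathcal H$ with $\langle Sv,v\rangle>0$ and every $\delta>0$,*
$$\mathbb P\bigl\{|\langle\hat F-F,v\rangle|\le\delta\bigr\}\le2\delta\sqrt{\frac{q+1}{\langle Sv,v\rangle}}.$$

The proof uses only the joint log-concavity of $(F,b)$, so the noise may have any log-concave law. Combining (a) with Lemma 1, if $\epsilon_p=O(p^{-\gamma})$ and $n\gtrsim p^{2\gamma+1}$, then the risk of GS-FPCA is at most
$$(q+5)R_{\rm opt}+O_{\mathbb P}(p^{-2\gamma}).$$
This needs no Gaussianity, eigenvalue gap, low rank or angle condition. Thus, for fixed $q$, any nonlinear decoder improves on a sufficiently trained GS-FPCA by at most a bounded factor. Part (b) shows that the obstruction concerns typical errors and is not caused by rare failures.

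Geometrically, the proof of (b) shows that every log-concave density $\rho$ on $\mathbb R^N$ with identity covariance satisfies
$$\int_{e^\perp}\sup_y\rho(x+ye)\,dx\le\sqrt N\qquad\text{for all unit vectors }e.$$
For $N=1$ this is the classical bound $\sup\rho\le1$ (Fradelizi, 1999).

### 3.1 Sharpness

Let the $\psi_k$ be linearly independent and let $\sigma=0$. Choose orthonormal $u_0,\ldots,u_q$ such that the differences $u_k-u_0$ span $\mathcal F_q$. Put $F:=\sum_kE_ku_k$ with independent standard exponential $E_k$, and $v:=(q+1)^{-1/2}\sum_ku_k$.

The only unobserved coefficient is $\langle F,v\rangle$. It is uncorrelated with $b$, so $R_{\rm lin}=1$. It also equals a function of the differences $E_k-E_0$ plus $\sqrt{q+1}\,\min_kE_k$. The last term is independent of the differences and exponential with rate $\sqrt{q+1}$. Hence $R_{\rm opt}=1/(q+1)$, and the best probability in (b) is $1-e^{-2\delta\sqrt{q+1}}$. Letting $\delta\to0$ shows that the constant in (b) is optimal for every $q$.

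The posterior mean in this example is Lipschitz in $b$. For $\sigma>0$, multiplying $F$ by a large constant therefore gives the same ratio in the limit. This proves the lower bound in (1).

Log-concavity cannot be dropped. Let $F$ be the indicator of a uniformly rotated half-circle. Its first complex Fourier coefficient determines it, so $R_{\rm opt}=0<R_{\rm lin}$ for $q=2$ and $\sigma=0$.

### 3.2 Necessity of the low-rank and angle conditions

Recall that $\cos\angle(\mathcal E_m,\mathcal F_q):=\min\{\|Q_{\mathcal F_q}v\|:v\in\mathcal E_m,\ \|v\|=1\}$.

**Corollary 3.** *If $P$ is log-concave, $\sigma>0$ and $\lambda_m>0$, then every reconstruction satisfies*
$$\mathbb E\|\hat F-F\|^2\ge\frac1{q+5}\max\Biggl\{\sum_{j>q}\lambda_j,\ \Bigl(\frac1{\lambda_m}+\frac{\|\Psi\|^2}{\sigma^2}\cos^2\angle(\mathcal E_m,\mathcal F_q)\Bigr)^{-1}\Biggr\}.$$

Accurate recovery therefore forces $P$ to be nearly of rank $q$. Moreover, up to a factor depending on $q$, every method either loses variance $\lambda_m$ or amplifies the noise by $\sec\angle(\mathcal E_m,\mathcal F_q)$, as generalized sampling does.

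### 3.3 Gains in several coefficients

The gain allowed by Theorem 2 cannot occur in many directions at once.

**Theorem 4.** *In the setting of Theorem 2, for all $v_1,\ldots,v_k\in\mathcal H$,*
$$\det\bigl(\langle Sv_i,v_j\rangle\bigr)_{i,j\le k}\le e^{4q}\det\bigl(\langle\Gamma v_i,v_j\rangle\bigr)_{i,j\le k}.$$
*Consequently $R_{\rm opt}\ge\sum_{j>4q}s_j$, where $s_1\ge s_2\ge\cdots$ are the eigenvalues of $S$.*

The last sum is the optimal linear risk after $b$ is supplemented by $4q$ noiseless measurements along the leading eigenvectors of $S$. These directions depend only on $K$, $\Psi$ and $\sigma$. With them, linear reconstruction is at least as accurate as any reconstruction from $b$ alone. For even $q$, taking $q$ independent copies of the one-measurement example in Section 3.1 shows that $q/2$ additional measurements can be necessary.

## 4 Discussion and future work

For log-concave priors, the covariance determines the attainable error up to the factor $q+5$. A larger improvement over the best linear reconstruction therefore shows that the signal law is not log-concave, as in the example of a moving edge in Section 3.1.

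We have not closed the additive gap in (1), and we expect $q+1$ to be the exact value. More generally, one may ask whether $\operatorname{tr}(\Gamma^{-1}S-I)\le q$ on every finite family of coefficients. This would sharpen both Theorem 2(a) and Theorem 4, and products of the example in Section 3.1 would give equality. It is also open whether, for $\sigma>0$, the number $q$ in Theorem 2 can be replaced by a multiple of the number of measurements that are effectively above the noise level.

## Appendix A Proofs of theoretical results

### A.1 Linear estimates

*Proof of Lemma 1.* Split $\hat\Sigma$ into its signal, cross and noise parts. The first two deviate from their expectations by $O_{\mathbb P}(\sqrt{p/n})$ in Hilbert–Schmidt norm, by a second moment computation. The third does so in operator norm, by the standard bound for Gaussian matrices. Taking the positive part at most doubles the operator-norm error, and $\|K-Q_{\mathcal G_p}KQ_{\mathcal G_p}\|\le2\sqrt{\lambda_1}\,\epsilon_p$. Hence
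$$\|\hat K-K\|+\|\hat\mu-\mu\|=O_{\mathbb P}\bigl(\epsilon_p+\sqrt{p/n}\bigr).$$
The ridge solution is $\hat\mu+L(\hat K)(b-\Psi\hat\mu)$, and
$$L(\hat K)-L(K)=(I-L(K)\Psi)(\hat K-K)\Psi^*(\Psi\hat K\Psi^*+\sigma^2I)^{-1}.$$
Its mean squared distance from $F_{\rm lin}$ is therefore $O_{\mathbb P}(\epsilon_p^2+p/n)$. The claim follows because $F-F_{\rm lin}$ is orthogonal to all affine functions of $b$. ∎

*Proof of Corollary 3.* By Theorem 2 it suffices to bound $R_{\rm lin}$. Since $F_{\rm lin}-\mu$ lies in a fixed space of dimension at most $q$, optimality of the Karhunen–Loève expansion gives $R_{\rm lin}\ge\sum_{j>q}\lambda_j$.

Next, let the unit vector $v\in\mathcal E_m$ attain the angle. Then $K\succeq\lambda_m\,v\otimes v$ and $|\Psi v|\le\|\Psi\|\cos\angle(\mathcal E_m,\mathcal F_q)$. With $t:=\|L(K)\|$,
$$R_{\rm lin}\ge\lambda_m(1-t|\Psi v|)_+^2+\sigma^2t^2\ge\bigl(\lambda_m^{-1}+|\Psi v|^2/\sigma^2\bigr)^{-1}.\qquad∎$$

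### A.2 Moment coordinates

From now on, matrix norms are Hilbert–Schmidt norms. Call a density $e^{-V}$ on $\mathbb R^N$ *regular* if $V$ is smooth and $\kappa I\preceq\nabla^2V\preceq\kappa^{-1}I$ for some $\kappa>0$. Fix a centered regular density, with covariance $\Sigma$ and expectation $\mathbb E$. We use two known facts.

* There is a smooth convex function $\Phi$ such that $\nabla\Phi$ is a diffeomorphism of $\mathbb R^N$ pushing $e^{-\Phi}$ forward to $e^{-V}$, and $0\prec\nabla^2\Phi\preceq\kappa^{-1}I$. Existence is due to Cordero-Erausquin and Klartag (2015). For the bound see Fathi (2019, Corollary 2.4 and its proof). Smoothness follows from Caffarelli (1992) and elliptic regularity.
* On a complete Riemannian manifold with a smooth positive weight, every power of the weighted Laplacian is essentially self-adjoint on $C_c^\infty$ (Chernoff, 1973).

Put $x=\nabla\Phi(\zeta)$ and $\tau(x):=\nabla^2\Phi(\zeta)$, with inverse $(\tau^{ij})$. Subscripts on scalar functions denote derivatives in $x$, and repeated indices are summed. The operators $D_i:=\partial/\partial\zeta_i=\tau_{ij}\partial_j$ commute, and $C_{ijk}:=D_k\tau_{ij}$ is a symmetric tensor. In $L^2(e^{-V})$,
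$$\partial_i^*=V_i-\partial_i,\qquad D_i^*=x_i-D_i,\qquad D_jD_i^*-D_i^*D_j=\tau_{ij}.$$
In particular, for smooth $f$ with gradient of polynomial growth,
$$\mathbb E[x_if]=\mathbb E[\tau_{ij}f_j],\qquad\text{so that}\quad\mathbb E\tau=\Sigma.\tag{2}$$
For a smooth vector field $w$ that is constant outside a compact set, put $\partial^*w:=\partial_i^*w_i$. Integration by parts gives
$$\mathbb E(\partial^*w)^2=\mathbb E\langle\nabla^2V\,w,w\rangle+\mathbb E\operatorname{tr}[(\nabla w)^2].\tag{3}$$

The operator $\mathcal A:=D_i^*\partial_i=\partial_i^*D_i$ is the weighted Laplacian of the metric $\tau^{-1}$, which is complete because $\tau$ is bounded. Applying $D_aD_b$ to the equation $\log\det\tau=V(x)-\Phi(\zeta)$ gives
$$\mathcal A\tau_{ab}=\tau_{ab}-(\tau\nabla^2V\tau)_{ab}-\tau^{ik}\tau^{jl}C_{aij}C_{bkl}.$$
Hence, for every smooth compactly supported matrix field $M$,
$$\mathbb E\,M_{ab}\bigl\{\tau_{ab}-(\tau\nabla^2V\tau)_{ab}-\tau^{ik}\tau^{jl}C_{aij}C_{bkl}\bigr\}=\mathbb E\,C_{abi}\,\partial_iM_{ab}.\tag{4}$$
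Such full contractions are invariant under $x\mapsto Bx$, $\zeta\mapsto B^{-\top}\zeta$. At any given point we may therefore evaluate them in coordinates with $\tau=I$.

**Lemma 5** (OpenAI, 2026; Liu et al., 2026). *For $u\in C_c^\infty$, let $w_a:=D_a(\mathcal A-1)u$, $g:=\partial^*w=\mathcal A(\mathcal A-1)u$ and $U:=\tau^{1/2}\nabla^2u\,\tau^{1/2}$. For smooth $f$, write $H_f:=\tau^{1/2}\nabla^2f\,\tau^{1/2}$. Then:*

*(a) $\mathbb E[fg]=\mathbb E\operatorname{tr}(H_fU)$;*

*(b) $\mathbb E\operatorname{tr}[(\nabla w)^2]\ge\mathbb E\operatorname{tr}(H_VU^2)$;*

*(c) the functions $g$ are dense in the orthogonal complement of the affine functions.*

*Proof.* The commutation relation gives $w_a=D_i^*D_au_i$. Thus $\mathbb E[fg]=\mathbb E[f_aw_a]=\mathbb E[D_if_a\,D_au_i]$, which is (a).

For (b), the same relation gives
$$\mathbb E[u_{ab}D_bw_a]=\mathbb E\|U\|^2+\mathbb E[D_iu_{ab}\,D_bD_au_i].$$
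Evaluate each integrand in coordinates where $\tau=I$ and $\nabla^2u=\operatorname{diag}(\beta_a)$. There $D_bD_au_i=u_{abi}+\beta_iC_{abi}$, without summation, so
$$\mathbb E[u_{ab}D_bw_a]=\mathbb E\|U\|^2+\mathbb E\sum_{a,b,c}\bigl(u_{abc}^2+\beta_au_{abc}C_{abc}\bigr).$$
Equation (4) with $M=\nabla^2u\,\tau\,\nabla^2u$ becomes
$$\mathbb E\operatorname{tr}(H_VU^2)=\mathbb E\|U\|^2-\mathbb E\sum_{a,b,c}\bigl\{(\beta_a^2+\beta_a\beta_b)C_{abc}^2+2\beta_au_{abc}C_{abc}\bigr\}.$$
The matrix $(D_bw_a)$ is symmetric, so completing a square gives $\operatorname{tr}[(\nabla w)^2]\ge2u_{ab}D_bw_a-\|U\|^2$. The difference between the two sides of (b) is therefore at least
$$\mathbb E\sum_{a,b,c}\bigl\{2u_{abc}^2+4\beta_au_{abc}C_{abc}+(\beta_a^2+\beta_a\beta_b)C_{abc}^2\bigr\}.$$
After symmetrization in $a,b,c$, the summand equals
$$2\Bigl(u_{abc}+\frac{\beta_a+\beta_b+\beta_c}3C_{abc}\Bigr)^2+\frac{(\beta_a-\beta_b)^2+(\beta_b-\beta_c)^2+(\beta_c-\beta_a)^2}{18}C_{abc}^2\ge0.$$

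For (c), each $g$ is orthogonal to the affine functions by (a). By Chernoff's theorem $C_c^\infty$ is a core for $\mathcal A^2$. It is then also a core for $\mathcal A(\mathcal A-1)$, whose graph norm is equivalent. If $f$ is orthogonal to every $g$, it thus lies in the kernel of this operator, and there are $u^{(j)}\in C_c^\infty$ with $u^{(j)}\to f$ and $g^{(j)}\to0$ in $L^2$. By (a), $\mathbb E\|U^{(j)}\|^2=\mathbb E[u^{(j)}g^{(j)}]\to0$. Hence $\nabla^2f=0$ as a distribution, and $f$ is affine. ∎

### A.3 A boundary inequality

The next lemma can be viewed as a second variation of the centered logarithmic Brunn–Minkowski inequality along translations, with a log-affine weight.

**Lemma 6.** *Let $\rho\propto e^{-\langle\xi,x\rangle}$ be a centered probability density on a convex polyhedron $\Omega\subseteq\mathbb R^N$, with covariance $\Sigma$. Let $\nu$ be the outer unit normal. Then for every $e\in\mathbb R^N$,*
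$$\int_{\partial\Omega}\frac{\langle\nu,e\rangle^2}{\langle\nu,x\rangle}\,\rho\le\langle\Sigma^{-1}e,e\rangle.$$

*Proof.* First consider a centered regular density $e^{-V}$ and smooth, convex, nonaffine functions $f^{(k)}$ with $\sum_k\nabla^2f^{(k)}\preceq\nabla^2V$. By (2), $\mathbb E\operatorname{tr}H_{f^{(k)}}=\mathbb E\langle x,\nabla f^{(k)}\rangle$. Lemma 5(a) and the Cauchy–Schwarz inequality give the first inequality in
$$\sum_k\frac{(\mathbb E[f^{(k)}g])^2}{\mathbb E\langle x,\nabla f^{(k)}\rangle}\le\mathbb E\operatorname{tr}(H_VU^2)\le\mathbb E\operatorname{tr}[(\nabla w)^2]\le\mathbb E(g-\partial_eV)^2.$$
The second is Lemma 5(b), and the third is (3) applied to $w-e$.

The function $\partial_eV-\langle\Sigma^{-1}e,x\rangle$ is orthogonal to the affine functions. By Lemma 5(c) we may let $g$ tend to it, which yields
$$\sum_k\frac{\bigl(\mathbb E\,\partial_ef^{(k)}-\mathbb E[\langle\Sigma^{-1}e,x\rangle f^{(k)}]\bigr)^2}{\mathbb E\langle x,\nabla f^{(k)}\rangle}\le\langle\Sigma^{-1}e,e\rangle.\tag{5}$$

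Now let $\Omega$ be bounded, with facets $\Omega_k\subseteq\{\langle\nu_k,x\rangle=h_k\}$. Put $\omega(r):=\log(1+e^r)$ and
$$f^{(k)}:=\omega\bigl(t(\langle\nu_k,x\rangle-h_k)\bigr),\qquad V:=\langle\xi,x\rangle+|x|^2/t+\sum_kf^{(k)}+\text{const}.$$
These densities are regular. As $t\to\infty$ they converge to $\rho$ together with their moments, and
$$\mathbb E[(1+|x|)f^{(k)}]\to0,\qquad\mathbb E\nabla f^{(k)}\to\nu_k\int_{\Omega_k}\rho,\qquad\mathbb E\langle x,\nabla f^{(k)}\rangle\to h_k\int_{\Omega_k}\rho.$$
For the last two limits, substitute $r=t(\langle\nu_k,x\rangle-h_k)$ and use $\int\omega'e^{-\omega}dr=1$. Dominated convergence applies because $\omega'e^{-\omega/2}\le e^{-|r|/2}$ and $\sum_kf^{(k)}\ge c_\Omega\,t\operatorname{dist}(x,\Omega)$ for some $c_\Omega>0$. Apply (5) after centering, and note that the barycenters tend to zero. The limit is the claim.

If $\Omega$ is unbounded, apply the result to the bounded polyhedron $\Omega\cap\{\langle\xi,x\rangle\le t\}$, again after centering. Discard the nonnegative term of the new facet and let $t\to\infty$. ∎

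### A.4 Proof of Theorem 2

**Reduction.** Fix $v$, and put $Y:=\langle F,v\rangle$ and $s:=\langle Sv,v\rangle$. We may assume that $s>0$ and condition on any training data. Obtain $X$ from $b$ by successively deleting coordinates that are almost surely affine functions of the remaining ones. Then $(X,Y)$ has a log-concave density $e^{-V}$ on $\mathbb R^N$, with $N\le q+1$. The number $s$ is the variance of the residual $Y^\perp$ in the affine regression of $Y$ on $X$.

Taking $V$ lower semicontinuous, write it as an increasing limit of maxima of finitely many affine functions. The corresponding normalized densities converge in total variation and in moments. Both claims pass to this limit, since in (a) it suffices to consider bounded predictors of $Y$. So assume that $V$ is such a maximum.

**Lifting.** Let $T:=V(X,Y)+E$, with $E$ an independent standard exponential variable. Then $(X,Y,T)$ has density $e^{-t}$ on the polyhedron $\{t\ge V(x,y)\}$. Center all three variables, and denote the resulting polyhedron, density and coordinates by $\Omega$, $\rho\propto e^{-t}$ and $z=(x,y,t)$. Jensen's inequality for $V$, together with $\mathbb EE=1$, shows that
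$$(0,0,-1)\in\Omega.\tag{6}$$

Let $c:=\mathbb E[TY^\perp]/s$, $X':=(X,T-cY)$ and $e:=(0,1,c)$. Replacing $Y$ by $-Y$ if necessary, assume that $c\ge0$. The choice of $c$ makes $Y^\perp$ uncorrelated with $X'$. In the coordinates $(X',Y^\perp)$ the covariance is thus block diagonal, and $e$ is the last basis vector. Hence $\langle\Sigma^{-1}e,e\rangle=1/s$. Lemma 6 in dimension $N+1$ and the Cauchy–Schwarz inequality give, for any test function $\chi$,
$$s\Bigl(\int_{\partial\Omega}\chi\,\langle\nu,e\rangle\rho\Bigr)^2\le\int_{\partial\Omega}\chi^2\,\langle\nu,z\rangle\rho.\tag{7}$$

**Part (b).** The boundary is the graph of $V$, on which the vector measure $\nu\rho$ equals $(\nabla V,-1)e^{-V}dx\,dy$. Put $\Lambda:=\int\max_ye^{-V}dx$. Unimodality in $y$ gives $\mathbb E(\partial_yV)_+=\mathbb E(\partial_yV)_-=\Lambda$.

Let $\chi$ be the indicator of $\{\partial_yV>0\}$ minus its probability. The integral on the left of (7) is then $\mathbb E[\chi(\partial_yV-c)]=\Lambda$. By the divergence theorem, the measure $\langle\nu,z\rangle\rho$ has total mass $N+1$. By (6), it dominates the probability measure $e^{-V}dx\,dy$. Writing $\pi:=\max|\chi|\le1$, we obtain
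$$s\Lambda^2\le\mathbb E\chi^2+N\pi^2\le\pi(1-\pi)+N\pi^2\le N.$$
Every predictor $\hat Y(X)$ satisfies $\mathbb P\{|Y-\hat Y|\le\delta\}\le2\delta\Lambda$, which proves (b).

**Part (a).** Given $X'$, the variable $Y$ has density proportional to $e^{-cy}$ on an interval of length $\ell\le\infty$. Let $\bar y(X')$ and $A(X')$ be its mean and variance. Since $X'$ determines $X$, we have $\mathbb EA\le\langle\Gamma v,v\rangle$.

Put $k:=N+3$ and $\varepsilon:=1/(k+1)$. Let $\tilde y(X')$ be the mean of the density proportional to $e^{-(1-\varepsilon)cy}$ on the same interval, so that
$$\mathbb E\bigl[e^{\varepsilon T}(Y-\tilde y)\mid X'\bigr]=0.\tag{8}$$
The function $\tilde y$ is Lipschitz, because the finite endpoints of the interval are piecewise affine. We claim that $\Delta:=\tilde y-\bar y$ satisfies
$$\varepsilon cA\le\Delta\le\sqrt A/k.\tag{9}$$
This is trivial if $c=0$. Otherwise $\Delta=\int_{(1-\varepsilon)c}^ca(r)\,dr$, where
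$$a(r)=\frac1{r^2}-\frac{\ell^2}{4\sinh^2(r\ell/2)}$$
is the variance at rate $r$, with $a(r)=r^{-2}$ if $\ell=\infty$. The function $a$ decreases, by the elementary inequality $u^3\cosh u\le\sinh^3u$ for $u\ge0$. The function $r^2a(r)$ is nondecreasing and at most one. Hence $\varepsilon cA\le\Delta\le c^2A\int_{(1-\varepsilon)c}^cr^{-2}dr=cA/k\le\sqrt A/k$, as claimed.

We apply (7) with
$$\chi:=(y-\tilde y)\,e^{\varepsilon t/2}.$$
The integrands below decay exponentially on $\Omega$, so the divergence theorem applies.

Consider first the right side of (7). The derivative $\langle z,\nabla(y-\tilde y)\rangle$ equals $y-\tilde y$ plus a function of $x'$. By (8), that function contributes nothing to the following integral. Using $1-\varepsilon=k\varepsilon$ and $e^u(1-u)\le1$, we get
$$\begin{aligned}\int_{\partial\Omega}\chi^2\langle\nu,z\rangle\rho=\int_\Omega\operatorname{div}(z\chi^2\rho)&=\mathbb E\bigl[\chi^2\bigl(N+3-(1-\varepsilon)T\bigr)\bigr]\\&=k\,\mathbb E\bigl[(Y-\tilde y)^2e^{\varepsilon T}(1-\varepsilon T)\bigr]\\&\le k\,\mathbb E(A+\Delta^2)\le(k+1/k)\,\mathbb EA.\end{aligned}$$

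For the left side, each interval contributes the sum of $|y-\tilde y|\,e^{\varepsilon t/2}\rho$ over its finite endpoints. With $\bar T:=\mathbb E[T\mid X']$, we have
$$e^{\varepsilon t/2}\ge e^{\varepsilon\bar T/2}\bigl(1+\tfrac{\varepsilon c}2(y-\bar y)\bigr).$$
Insert this bound, and rewrite the endpoint terms as an integral over the interval. This gives
$$\begin{aligned}\int_{\partial\Omega}\chi\langle\nu,e\rangle\rho&\ge\mathbb E\Bigl[e^{\varepsilon\bar T/2}\,(\partial_e-c)\bigl\{(y-\tilde y)\bigl(1+\tfrac{\varepsilon c}2(y-\bar y)\bigr)\bigr\}\Bigr]\\&=\mathbb E\Bigl[e^{\varepsilon\bar T/2}\bigl\{1+(1-\tfrac\varepsilon2)c\Delta-\tfrac\varepsilon2c^2A\bigr\}\Bigr]\ge\mathbb Ee^{\varepsilon\bar T/2}\ge1,\end{aligned}$$
by (9) and Jensen's inequality.

Thus (7) yields $s\le(k+1/k)\langle\Gamma v,v\rangle$. Since $k\le q+4$, part (a) follows. ∎

### A.5 Proof of Theorem 4

The case $Q=0$ of the next lemma is due to Letwin (2026). We need the improvement under partial strong convexity.

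**Lemma 7.** *Let $e^{-V}$ be centered and regular, with covariance $\Sigma$, and let $\nabla^2V\succeq Q\succeq0$ for a constant matrix $Q$. Then for every $\theta\in\mathbb R^N$,*
$$\bigl\|\Sigma^{-1/2}\,\mathbb E[\langle\theta,x\rangle xx^\top]\,\Sigma^{-1/2}\bigr\|^2\le8\langle(\Sigma-\Sigma Q\Sigma)\theta,\theta\rangle.$$

*Proof.* By a linear change of variables, assume that $\Sigma=I$. For a constant matrix $G\succ0$, put $R:=G^{1/2}\tau G^{1/2}$. We first recall the proof of Letwin's estimate
$$\mathbb E\|R\|^2\le2\|G\|^2.\tag{10}$$
Let $\gamma:=\sum_{i,j}\langle\tau\nabla R_{ij},\nabla R_{ij}\rangle$. In coordinates where $\tau=I$ and $G=\operatorname{diag}(\beta_a)$, we have $\gamma=\sum\beta_a\beta_bC_{abc}^2\le\sum\beta_a^2C_{abc}^2$. For a cutoff function $\eta$, equation (4) with $M=\eta^2G\tau G$ therefore gives
$$2\,\mathbb E\eta^2\gamma\le\mathbb E\|R\|^2+2\sup\bigl(\|R\|\,|\tau^{1/2}\nabla\eta|\bigr)\,(\mathbb E\eta^2\gamma)^{1/2}.$$
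Let $\eta\uparrow1$ with $\sup|\nabla\eta|\to0$. As $\tau$ is bounded, $2\mathbb E\gamma\le\mathbb E\|R\|^2$. The variance inequality of Brascamp and Lieb (1976) for $e^{-\Phi}$ reads $\operatorname{Var}f\le\mathbb E\langle\tau\nabla f,\nabla f\rangle$. It gives $\mathbb E\|R\|^2-\|G\|^2\le\mathbb E\gamma$, and (10) follows.

Now let $B$ be symmetric and invertible, and take $G:=|B|$ and $J:=BG^{-1}$. For $f\in C_c^\infty$, put $w:=G^{-1}\nabla f$ and $\Xi:=G^{-1/2}\nabla^2f\,G^{-1/2}$. By (3), $\mathbb E\|\Xi\|^2\le\mathbb E(\partial^*w)^2-\langle Q\mathbb Ew,\mathbb Ew\rangle$. By (2) and (10),
$$\mathbb E[\langle Bx,x\rangle\,\partial^*w]=2\mathbb E\langle x,J\nabla f\rangle=2\mathbb E\operatorname{tr}(J\,\Xi R)\le\sqrt8\,\|B\|\,(\mathbb E\|\Xi\|^2)^{1/2}.$$
The weighted Laplacian $f\mapsto\partial^*w$ is essentially self-adjoint, and its kernel consists of the constants. We may thus let $\partial^*w\to\langle\theta,x\rangle$ in $L^2$, in which case $\mathbb Ew=\mathbb E[x\,\partial^*w]\to\theta$. Taking the supremum over $B$ with $\|B\|=1$ proves the lemma. ∎

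*Proof of Theorem 4.* Take $X$ as in Section A.4, $Y:=(\langle F,v_i\rangle)_{i\le k}$ and $Z:=(X,Y)$. We may assume that the determinant on the left is positive, so that $Z$ has a density. Convolve it with a narrow Gaussian and multiply it by a wide one. This gives regular approximations, converging in total variation and in moments. By considering bounded predictors of $Y$ as before, we may assume that $Z$ is regular, with covariance $\Sigma$.

We use stochastic localization (Eldan, 2013) in the measured directions. Let $\Pi$ be the projection onto the $X$-coordinates and $B_t$ an independent Brownian motion. Given $(rX+B_r)_{r\le t}$, the law of $Z$ is regular, and its potential has Hessian at least $t\Pi$. Its covariance satisfies the filtering equation
$$dA_t=\sum_iM_{i,t}\,d\tilde B_{i,t}-A_t\Pi A_t\,dt.$$
Here $\tilde B$ is a Brownian motion, and $M_{i,t}$ is the conditional centered third moment matrix in the direction of $X_i$. By Itô's formula, the drift of $\log\det A_t+4t\operatorname{tr}(\Pi A_t)$ is
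$$-\operatorname{tr}(\Pi A_t)-\frac12\sum_i\|A_t^{-1/2}M_{i,t}A_t^{-1/2}\|^2+4\operatorname{tr}\bigl(\Pi(A_t-tA_t\Pi A_t)\bigr).$$
By Lemma 7, this is at least $-\operatorname{tr}(\Pi A_t)$. The same lemma and the bound $A_t\preceq\kappa^{-1}I$ show that the martingale integrands are bounded on finite time intervals.

The best affine estimator of $Z$ at time $t$ has error covariance $S_t:=(\Sigma^{-1}+t\Pi)^{-1}$, so $\mathbb EA_t\preceq S_t$. Moreover, $\frac d{dt}\log\det S_t=-\operatorname{tr}(\Pi S_t)$ and $t\operatorname{tr}(\Pi S_t)\le q$. Integrating the drift and applying Jensen's inequality gives
$$\log\det\mathbb EA_t\ge\mathbb E\log\det A_t\ge\log\det S_t-4q.$$
Since $\mathbb EA_t\preceq S_t$ and Schur complements are monotone, the $Y$-blocks of $\mathbb EA_t$ and $S_t$ satisfy the same inequality. As $t\to\infty$, these blocks tend to $(\langle\Gamma v_i,v_j\rangle)$, by martingale convergence, and to $(\langle Sv_i,v_j\rangle)$. This proves the determinant bound.

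Finally, let $v_j$ be the eigenvectors of $S$ with $s_j>0$, and put $r_j:=\langle\Gamma v_j,v_j\rangle/s_j\in[0,1]$. Hadamard's inequality gives $\prod_{j\le k}r_j\ge e^{-4q}$ for every $k$, so $\sum_j(1-r_j)\le4q$. Therefore $R_{\rm opt}=\sum_jr_js_j\ge\sum_{j>4q}s_j$. ∎

## References

Adcock, B., Hansen, A. C., and Poon, C. (2013). Beyond consistent reconstructions: optimality and sharp bounds for generalized sampling, and application to the uniform resampling problem. *SIAM J. Math. Anal.*, 45.

Adcock, B. and Huang, N. (2025). How many measurements are enough? Bayesian recovery in inverse problems with general distributions. arXiv:2505.10630.

Alberti, G. S., De Vito, E., Lassas, M., Ratti, L., and Santacesaria, M. (2021). Learning the optimal Tikhonov regularizer for inverse problems. *NeurIPS*, 34.

Aras, E., Lee, K.-Y., Pananjady, A., and Courtade, T. A. (2019). A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. arXiv:1902.08582.

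Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.*, 12.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22.

Caffarelli, L. A. (1992). The regularity of mappings with a convex potential. *J. Amer. Math. Soc.*, 5.

Chen, Y. and Klartag, B. (2026). Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

Chernoff, P. R. (1973). Essential self-adjointness of powers of generators of hyperbolic equations. *J. Funct. Anal.*, 12.

Cordero-Erausquin, D. and Klartag, B. (2015). Moment measures. *J. Funct. Anal.*, 268.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23.

Fathi, M. (2019). Stein kernels and moment maps. *Ann. Probab.*, 47.

Fradelizi, M. (1999). Hyperplane sections of convex bodies in isotropic position. *Beiträge Algebra Geom.*, 40.

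Fradelizi, M., Madiman, M., and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*.

Gataric, M. (2020). High-resolution signal recovery via generalized sampling and functional principal component analysis. arXiv:2002.08724.

Jalal, A., Karmalkar, S., Dimakis, A. G., and Price, E. (2021). Instance-optimal compressed sensing via posterior sampling. arXiv:2106.11438.

Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*, 46.

Kannan, R., Lovász, L., and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 13.

Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

Liu, Y., Sun, Q., and Xiong, G. (2026). The centered logarithmic Brunn–Minkowski inequality. arXiv:2610.10152.

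OpenAI (2026). The logarithmic Brunn–Minkowski conjecture. Preprint, github.com/openai/math.

Traub, J. F., Wasilkowski, G. W., and Woźniakowski, H. (1988). *Information-Based Complexity*. Academic Press.
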